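# Weight-Space Langevin Dynamics Is a Universal Inference Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics can be exponentially slow on posteriors that other algorithms sample easily. This paper shows that overparameterization alone can close the gap. Take any smooth Bayesian regression model with Gaussian weights and a sufficiently diffuse intercept, and any efficient sampler for its posterior. Without seeing the data, we construct a polynomial-size network with standard Gaussian weights that has the same prior and posteriors, up to an inverse-polynomial error. On this network, plain Langevin dynamics started from the prior reaches the sampler's accuracy, in total variation, in logarithmic time. A second construction makes Langevin dynamics reproduce any function-space algorithm. The intercept scale it needs is optimal up to a logarithmic factor, by the second law of thermodynamics.

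## 1 Introduction

A Bayesian regression model consists of a prior on weights $\theta$, a parameterization map $\mathcal A$ that turns weights into a prediction function, and a negative log-likelihood $L$ determined by a dataset $\mathcal D$. A standard way to sample its posterior is weight-space Langevin dynamics. For a standard Gaussian prior, this is

$$d\theta_t=-\nabla_\theta L(\mathcal A\theta_t)\,dt-\theta_t\,dt+\sqrt2\,dB_t,\qquad \theta_0\sim\mathcal N(0,I).\tag{WLD}$$

Predictions depend only on the law of $\mathcal A\theta$, which has motivated algorithms that work directly with functions (Sun et al., 2019; Wang et al., 2019). The paper *On Equivalences between Weight and Function-Space Langevin Dynamics*, cited below as [Eq], questions whether this brings an advantage. It shows that, in several models, (WLD) already is a function-space Langevin dynamics, with $\mathcal A$ acting as a preconditioner.

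A stronger version of the question remains. An inference algorithm need not resemble a diffusion, and Langevin dynamics can fail where other efficient methods succeed (Ben Arous et al., 2020). On the other hand, many maps $\mathcal A$ define the same model in function space. Can some efficient algorithm outperform (WLD) *under every parameterization*?

For regression models with a diffuse intercept, we show that the answer is no.

- Any sampler for the weight posterior can be replaced by (WLD) on an overparameterization of the same model. The dynamics approaches its own stationary distribution in logarithmic time (Theorem 2.2).
- Any function-space algorithm, including one that never produces weights, can be replaced in the same way (Theorem 2.3).
- The intercept supplies the free energy for the computation. In the second result, the amount we use is necessary up to a logarithmic factor (Theorem 2.5).

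Existing guarantees for Bayesian neural networks rely on favorable geometry. Examples include the manifold structure of Moitra & Risteski (2020), the data-dependent reparameterization of wide networks by Hron et al. (2022), and the large-width functional inequalities of Tiwary et al. (2026). We assume nothing about the geometry of the posterior.

Our closest predecessors are the universality theorems for gradient descent of Abbe & Sandon (2020), Welper (2020) and Abbe et al. (2021). We borrow their idea of building an algorithm into a network, and from the last the idea of recovering inputs through prefix queries. Those constructions design the initialization, keep the noise small or absent, and have no distribution to preserve. Here the initialization is the prior, the temperature is fixed by Bayes' rule, and the stationary law must remain the given posterior for every dataset. The resulting network is a Brownian computer in the sense of Bennett (1982). The lower bound applies a second-law argument used for Langevin training by Harel et al. (2025).

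As in the earlier universality results, our networks are handcrafted. They show what a parameterization can achieve, and make no claim about standard architectures.

## 2 Universality of Weight-Space Langevin Dynamics

Let $\mathcal X=\{0,1\}^d$ and $\sigma,\delta\in(0,1]$. A *dataset* is a set of $n\ge2$ pairs $(x_i,y_i)$ with distinct inputs and labels in $[-1,1]\cap\delta\mathbb Z$. The likelihood is Gaussian, so $L(f)=\sum_i(f(x_i)-y_i)^2/(2\sigma^2)$. The model is

$$f(x)=g(x;u)+s\alpha,\qquad (u,\alpha)\sim\mathcal N(0,I_{p+1}),\tag{1}$$

where $g(x;\cdot)$ is $C^2$, $|g|\le1$, and $s\ge1$ is the prior scale of the intercept. A smooth feed-forward network with an output bias takes this form after smooth clipping and a change of units.

An *algorithm* is a map $S(\mathcal D,\varsigma)$, where the seed $\varsigma$ is uniform on $\{\pm1\}^r$. Let $N$ be any upper bound on $n,d,p,r,1/\sigma,1/\delta,\|\nabla_ug\|$ and $\|\nabla_u^2g\|$ that exceeds a large absolute constant. Put

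$$\Lambda=C_0\log(Ns).$$

Here $C_0$, and $C_*$ below, are large absolute constants. The letter $C$ denotes absolute constants that may change between occurrences.

**Definition 2.1.** A *faithful overparameterization* of (1) is a data-independent $C^2$ map $\mathcal A:\mathbb R^D\to\mathbb R^{\mathcal X}$, with weights $\theta=(u,\alpha,\theta')\sim\mathcal N(0,I_D)$, such that:

1. $D$ and all first and second derivatives of $\theta\mapsto\mathcal A\theta(x)$ are bounded by $(Ns)^C$;
2. $\mathcal A\theta=g(\cdot;u)+s\alpha$ outside a set of probability at most $1/N$ under the prior and, for every dataset, under the posteriors of both models.

In the second condition, $\theta'$ is treated as an unused weight of (1). The two models therefore have the same function-space prior and posteriors, up to $1/N$ in total variation (TV).

A *network* is a circuit built from real constants, sums, products and a fixed finite list of $C^2$ activations. In both theorems below, **if $g$ is a network of size at most $N$ and $S$ is a Boolean circuit of size at most $N$, then $\mathcal A$ is a network of size $(Ns)^C$.** When $S$ returns a function, its circuit also takes the evaluation point as input.

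### 2.1 Samplers for the Weight Posterior

Suppose $S$ returns a vector in $\mathbb R^p$ of norm at most $N$. Its output is discrete, so we measure its error by

$$e_S(\mathcal D)=\inf\,\mathbb P\big(|S(\mathcal D,\varsigma)-u'|>1/s\big).$$

The infimum is over couplings with a draw $u'$ from the posterior of $u$ in (1).

**Theorem 2.2** (proof in Appendices B.3 and B.5). *Let $s\ge N^{C_*}$. For every such $S$ there is a faithful overparameterization on which (WLD) satisfies*

$$\mathrm{TV}\big(\mathrm{Law}(\theta_t),\ \pi_{\theta|\mathcal D}\big)\le e_S(\mathcal D)+1/N$$

*for every dataset $\mathcal D$ and all $t\ge2\Lambda$. Here $\pi_{\theta|\mathcal D}$ is the weight posterior of the overparameterized model.*

The theorem concerns convergence from the prior. It does not assert a spectral gap, since the posterior may have well-separated modes.

**Example 2.1** (an exponential speed-up). Let $p=\sigma=\delta=1$ and $G(u)=(\cos u+\cos2u)/2$. Let $g(x;u)=\pm G(u)$, with the sign given by the first bit of $x$. Take a dataset whose labels equal these signs, with $n/2$ of each. Then

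$$L=\tfrac n2(G(u)-1)^2+\tfrac n2s^2\alpha^2 .$$

On $\frac12\le|u-\pi|\le1$, the drift of $u$ points toward $\pi$ and has order $n$. By Lemma A.1, with constant probability (WLD) keeps $G(u)\le0$ for a time $e^{\Omega(n)}$. The posterior gives this event probability $e^{-\Omega(n)}$.

For every dataset, however, the posterior of $u$ can be sampled by one-dimensional quadrature. When $d=O(\log n)$ and $s$ is a large polynomial in $n$, Theorem 2.2 reduces the convergence time to $O(\log n)$.

### 2.2 Function-Space Algorithms

Now suppose $S$ returns a function $\mathcal X\to[-10,10]$. This range contains posterior samples of (1), except with probability $e^{-\Omega(n/\sigma^2)}$.

**Theorem 2.3** (proof in Appendices B.4 and B.5). *Let $\varepsilon\in[1/N,1]$, and suppose that $b=\varepsilon s/2$ satisfies*

$$b\ge C_*\Big(\sqrt\Lambda+\sigma\sqrt{\Lambda(d+\Lambda)}+\frac{\Lambda\sigma^2}{\delta\sqrt n}\Big).\tag{2}$$

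*For every such $S$ there is a faithful overparameterization on which (WLD) satisfies*

$$\mathrm{TV}\big(\mathrm{Law}(\mathcal A\theta_t),\ \mathrm{Law}(S(\mathcal D,\varsigma))\big)\le\varepsilon$$

*for every dataset $\mathcal D$ and all $t\in[2\Lambda,\,2\Lambda+(Ns)^n]$.*

*Remark 2.1.* At these times the weights lie, with probability $1-\varepsilon$, in a set of posterior mass at most $1/N$. If $S$ is an accurate function-space sampler, the predictions are thus correct while the weights are far from equilibrium.

The theorem also applies when $S$ is inaccurate. Section 2.2 of [Eq] suggests assessing convergence by comparing the tangent kernel with the prior kernel. Without assumptions on the architecture, no such check at typical weights can be conclusive.

Both theorems survive discretization.

**Corollary 2.4** (proof in Appendix B.6). *On either overparameterization, $(Ns)^C$ steps of the unadjusted Langevin algorithm, started from the prior with a suitable step size, produce a law within $1/N$ of $\mathrm{Law}(\theta_{2\Lambda})$ in TV.*

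### 2.3 The Necessary Intercept Scale

The next result allows any dimension and any computational cost.

**Theorem 2.5** (proof in Appendix B.6). *Let $g=0$ and $\delta\le\sigma$, and let $S(\mathcal D)=\sum_iy_i1_{\{x_i\}}$. Let $\mathcal A$ be any $C^2$ parameterization for which (WLD) does not explode and whose function-space prior is within $1/5$ of that of (1) in TV. Suppose that for every $\mathcal D$ there is a time $t$ with $\mathbb P(\mathcal A\theta_t=S(\mathcal D))\ge1/2$. Then*

$$(2s/\sigma+1)^2\ge2\log(2^d/n)+2\log\lfloor\sigma/\delta\rfloor-2 .$$

For instance, fix $\varepsilon\le1/2$, and let $d\ge\max(\Lambda,\sigma^{-2})$ and $\sigma/\sqrt n\le\delta\le\sigma$. Then universality requires $s\gtrsim\sigma\sqrt d$, and it holds once $s\gtrsim\sigma\sqrt{d\Lambda}$.

## 3 The Construction

A draw from the prior has a large intercept and hence a long residual vector. We modify the model on a thin slab that $\alpha$ crosses as this vector shrinks. Inside the slab, $\alpha$ acts as a clock. Tilting the residual reveals bits of the dataset, and shortening it pays for storing them.

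Fix $b\le s$ satisfying (2). Write

$$\langle f,h\rangle=\sigma^{-2}\sum_if(x_i)h(x_i),\qquad v_0\equiv\frac{\sigma}{\sqrt n},\qquad \beta=\frac bs,\qquad R=\frac{b\sqrt n}{\sigma}.$$

Then $L(f)=\frac12\|f-y\|^2$ and $\|v_0\|=1$. At $\alpha=\beta$, the model (1) equals $g+Rv_0$.

### 3.1 Protocols

**Definition 3.1.** A *protocol* with $J$ steps assigns the following functions on $\mathcal X$ to words $w\in\{\pm1\}^j$. Each also has a $C^2$ dependence on $u$ and on a scalar $\rho$.

- For $j\le J$, a *pose* $P_w$, with $P_\emptyset=g(\cdot;u)+\rho v_0$.
- For $j<J$, a *probe* $Q_w(\varphi)$, $\varphi\in[-1,1]$, with $Q_w(0)=P_w$.
- For $1\le j\le J$, a *move* $M_w(q)$, $q\in[0,1]$, from the pose of the parent of $w$ to $P_w$.

The protocol is *valid* for $\mathcal D$, with costs $V_1,\dots,V_J\ge0$, if there is a nonempty prefix-closed set of *good* words with the following properties. For all good $w$, all $\rho\in[R/2,2R]$ and all $u,\varphi,q$:

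- **(P1)** $\partial_\rho L\in[R/4,4R]$ on $Q_w$ and $M_w$;
- **(P2)** $|\partial_\varphi L(Q_w)|\le220\Lambda$ and $\partial_qL(M_w)\le V_{|w|}$;
- **(P3)** if $a\in\{\pm1\}$ and $wa$ is not good, then $a\,\partial_\varphi L(Q_w)\ge\Lambda$.

Condition (P3) says that the loss pushes $\varphi$ away from a wrong answer.

**Lemma 3.2** (reading the data; proof in Appendix B.1). *There is a protocol that is valid for every dataset and has*

$$J\le Cn(\sigma^{-2}+d+\Lambda),\qquad \sum_jV_j\le CR^2/b.$$

*Every good word of full length determines $\mathcal D$ in polynomial time. Its pose is $\tau+\rho e_1$, where $|\tau|\le1$, $\tau$ does not depend on $u$, and $e_i=\sigma1_{\{x_i\}}$. Its first $J_0=\lceil8n/\sigma^2+2\Lambda\rceil$ letters are all $+1$.*

The first $J_0$ letters form a *password*. They confine the rest of the computation to a set of tiny prior mass, which will give faithfulness.

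For each theorem we append a few steps that depend on the seed. When $C_*$ is large, the extended protocol satisfies

$$J\Lambda+\sum_jV_j\le10^{-6}R^2 .\tag{3}$$

### 3.2 From a Protocol to a Network

We describe $\mathcal A$ for $\alpha\ge0$. For $\alpha<0$ we use the mirror image, obtained by negating $\alpha$, all functions and all labels. Both halves will equal (1) near $\alpha=0$.

Let $\zeta$ be a smooth nondecreasing function with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\zeta'\le2$. Put

$$c_*=12(J+1),\qquad \nu=(NJ)^4,\qquad \eta=N^{-3},$$

and fix a length $\ell$ with $(c_*+4)\ell\le\min(\beta/4,N^{-6})$. The new weights are $\omega\in\mathbb R^J$ and $\xi\in\mathbb R^r$. Define the clock, the registers, the letters and the seed by

$$c=\frac{\beta-\alpha}{\ell},\qquad z_j=\frac{\sqrt\nu\,\omega_j}{\ell},\qquad w_j=\operatorname{sign}\sin z_j,\qquad \varsigma_i=\operatorname{sign}\xi_i .$$

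Step $j$ takes place while $c_j:=c-12j$ runs from $0$ to $12$. Its probe is switched by $G_j=\zeta(c_j)-\zeta(c_j-4)$, and its lock by $\lambda_j=\zeta(c_j-3)$. With $k=2000\Lambda/R$ and $k_0=R\ell/\beta$, set

$$m(c)=R-\int_0^c\big(k_0+(k-k_0)\zeta(a)\big)\,da-\frac4R\sum_jV_j\,\zeta(c_j-9),$$

$$\rho=m(c)+\frac{4\Lambda}{R}\sum_j\lambda_j\cos^2z_j .\tag{4}$$

By (3), $0.9R\le m\le\rho\le2R$ for $0\le c\le c_*+10$. The sum in (4) creates potential wells for $z_j$ with centres $\pi/2+\pi\mathbb Z$. Using this $\rho$, let

$$F=\begin{cases}P_\emptyset,&c\le12,\\ Q_{w_1\cdots w_{j-1}}(G_j\sin z_j),&0\le c_j\le9,\\ M_{w_1\cdots w_j}(\zeta(c_j-9)),&9\le c_j\le12,\\ P_{w_1\cdots w_J},&c\ge c_*.\end{cases}$$

The function $F$ jumps where a letter or a seed bit changes, so we cut it off there. Let $\psi_j(z)=\zeta(4\sin^2z-1)$, except that for $j\le J_0$ we set $\psi_j=0$ on $\{\sin z<0\}$. Define

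$$\Gamma=\prod_j\Big[1-\zeta(c_j-7)\big(1-\psi_j(z_j)\big)\Big]\prod_i\Big[1-\zeta(c-5)\big(1-\zeta(\xi_i^2/\eta^2-1)\big)\Big],$$

$$\mathcal A\theta=\Gamma F+(1-\Gamma)\,b.\tag{5}$$

For $c\le0$, this is exactly (1). The two theorems modify (5) on $c\ge c_*$ in different ways.

**Lemma 3.3** (execution; proof in Appendix B.2). *Suppose that, for every seed, the protocol extends that of Lemma 3.2, is valid for $\mathcal D$, and satisfies (3) with common $J$ and $V_j$. Run (WLD) on (5). There are a stopping time $t_0$ and a uniform seed $\varsigma$, independent of $t_0$, such that the following hold outside an event of probability $\beta+O(N^{-2})$.*

*(a) We have $t_0\le3\log N$ and $c(t_0)=2$. The clock reaches $c_*+2$ by time $t_0+\ell^2c_*/2$. On the way it never falls more than $1/8$ below its running maximum.*

*(b) During this passage, the letters with $c_j\ge7$ form a good word, and their registers lie within $1/4$ of well centres. Moreover $9\eta\le\varsigma_i\xi_i\le N$ for all $i$, and $|\omega_j|\le\sqrt\nu/\ell$ for all $j$. In particular, $\Gamma=1$.*

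*(c) For each $j$, the first passage from $c_j=2$ to $c_j=3$ takes time at least $\ell^2/(C\Lambda)$.*

For Theorem 2.2, the last steps pull $u$ to $S(\mathcal D,\varsigma)$ and release the process into the original model. For Theorem 2.3, they end in a flat well on which $\mathcal A\theta=S(\mathcal D,\varsigma)$.

## 4 Conclusion

For regression models with a diffuse intercept, weight-space Langevin dynamics can match any efficient inference algorithm once the parameterization may be chosen. In this setting, a superpolynomial advantage of function-space inference must therefore be a statement about a restricted class of architectures.

Two questions remain open. Theorem 2.5 concerns arbitrary algorithms, so it does not rule out emulating posterior samplers with a smaller intercept. We also do not know how much of the power shown here is available to standard architectures.

## References

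[Eq] *On Equivalences between Weight and Function-Space Langevin Dynamics.* Manuscript.

E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130, 2006.

G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 48, 2020.

C. H. Bennett. The thermodynamics of computation: a review. *International Journal of Theoretical Physics*, 21, 1982.

A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. *Journal of the Royal Statistical Society B*, 79, 2017.

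I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

J. Hron, R. Novak, J. Pennington and J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. *ICML*, 2022.

A. Moitra and A. Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576, 2020.

S. Sun, G. Zhang, J. Shi and R. Grosse. Functional variational Bayesian neural networks. *ICLR*, 2019.

N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578, 2026.

Z. Wang, T. Ren, J. Zhu and B. Zhang. Function space particle optimization for Bayesian neural networks. *ICLR*, 2019.

G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

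## A Background Knowledge

We use two standard facts about diffusions.

**Lemma A.1** (trapping). *Let $\kappa,h,T>0$. With probability at least $1-2(1+hT/\kappa)e^{-\kappa h/32}$, a Brownian motion satisfies*

$$\sqrt2\,|B_t-B_{t'}|\le\kappa+h|t-t'|\quad\text{for all }t,t'\in[0,T].\tag{6}$$

*Suppose $dY=\mu_t\,dt+\sqrt2\,dB$, with $\mu_t\le-h$ whenever $Y\in[y_0,y_0+2\kappa]$. On the event (6), once $Y\le y_0$, it stays at or below $y_0+\kappa$ until time $T$.*

*Proof.* Let $w=\kappa/h$. By the Gaussian maximal inequality, $\sqrt2|B_t-B_{iw}|$ exceeds $\kappa/2$ somewhere on $[iw,(i+2)w]$ with probability at most $2e^{-\kappa h/32}$. Suppose this happens for no integer $0\le i\le T/w$. Then increments of $\sqrt2B$ over intervals of length at most $w$ are at most $\kappa$, which gives (6). For the second claim, apply (6) from the last visit to $y_0$. ∎

The next lemma is the coupling by change of measure of Arnaudon et al. (2006).

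**Lemma A.2** (smoothing). *Let $P_t$ be the transition kernel of a non-explosive diffusion $dX=-\nabla U(X)\,dt+\sqrt2\,dB$. Let $|x-x'|\le a$, and suppose $\nabla^2U\succeq-KI$, with $K\ge0$, on the $a$-neighborhood of a set $\Omega$. Then*

$$\mathrm{TV}(P_t(x,\cdot),P_t(x',\cdot))\le a(K+1/t)\sqrt t+\mathbb P_x(X\text{ leaves }\Omega\text{ by time }t).$$

*Proof.* Start $X'$ at $x'$ with the same noise as $X$. Give it an extra drift of size $a(K+1/t)$ toward $X$, until the two meet or $X$ leaves $\Omega$. Until then their distance decreases at rate at least $a/t$, so one of these events occurs by time $t$. By Girsanov's theorem, the extra drift costs relative entropy at most $a^2(K+1/t)^2t/4$. Pinsker's inequality completes the proof. ∎

## B Proofs

An event is called *negligible* if its probability is $O(N^{-2})$. We may assume $J\le R^2\le s^2N^3$, by (3).

### B.1 Proof of Lemma 3.2

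Most functions in the protocol have the form $\tau+\rho v$, with $|\tau|\le10$ and $\|v\|=1$. For these,

$$L=\tfrac12\rho^2+\rho\langle v,\tau-y\rangle+\tfrac12\|\tau-y\|^2,\qquad\|\tau-y\|\le E:=\frac{11R}{b}\le\frac R8.\tag{7}$$

Hence (P1) holds, even for $\rho\in[3R/8,3R]$.

A *shift* is a move that changes $\tau$ linearly. A *turn* is a move that rotates $v$ in a plane, at constant speed, by an angle of at most $\pi$. By (7), either costs at most $CRE$. Probes and moves that we do not specify are constant. Both answers to a constant probe are good.

**Password.** The first $J_0$ steps use the probe $g+(\rho-8\varphi\Lambda/R)v_0$. Then $\partial_\varphi L\in[-32\Lambda,-2\Lambda]$, and we declare only the answer $+1$ good. Next, we shift $\tau$ from $g$ to $0$.

**Inputs.** We find the inputs one at a time. For a bit string $\mathsf p$, let $n_{\mathsf p}$ count the training inputs that have prefix $\mathsf p$ and have not yet been found. We maintain a prefix $\mathsf p$ and a number $K$ with

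$$1\le n_{\mathsf p}\le K,$$

starting from the empty prefix and $K=n$.

For a child $\mathsf p'$ of $\mathsf p$, let $U\subset\mathcal X$ consist of the strings with prefix $\mathsf p'$ that have not been found. Use the probe

$$Q(\varphi)=\rho v_0-\varphi\kappa\Big(1_U-\frac K{8n}\Big),\qquad\kappa=\frac{100\Lambda\sigma^2}{bK}.$$

Put $\bar b=\rho\sigma/\sqrt n\in[b/2,2b]$. By (2), $1+\kappa\le b/20$. Every residual $r_i=Q(x_i)-y_i$ therefore lies in $[0.9\bar b,1.1\bar b]$, which gives (P1). Also,

$$\partial_\varphi L=-\frac{100\Lambda}{bK}\Big(\sum_{x_i\in U}r_i-\frac K{8n}\sum_ir_i\Big).$$

Since $n_{\mathsf p'}\le K$, this has absolute value at most $220\Lambda$. It is at least $5\Lambda$ if $n_{\mathsf p'}=0$, and at most $-4\Lambda$ if $n_{\mathsf p'}\ge K/4$. We declare $+1$ bad in the first case and $-1$ bad in the second, so (P3) holds.

In one round we probe both children. If some answer is $+1$, we descend to the first such child. Otherwise $n_{\mathsf p}<K/2$, and we replace $K$ by $\max(K/2,1)$. On good words the invariant is preserved, and there are at most $\log_2n$ halvings. Thus $d+\lceil\log_2n\rceil$ rounds find a new input. Unused rounds are filled with constant steps.

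**Labels.** The inputs are now known, and we number them in the order found. The functions $e_i$ are orthonormal. We turn $v$ from $v_0$ to $e_1$ and write $\epsilon_i=\langle y-\tau,e_i\rangle$.

We proceed in rounds with $\Delta=\sigma^{-1}(3/4)^l$, $l=0,1,\dots$, as long as $\Delta\ge\delta/(2\sigma)$. Each round starts with $|\epsilon_i|\le\Delta$ for all $i$. To treat coordinate $i$ while $v=e_{i'}$, with $i'\ne i$, use the probe

$$Q(\varphi)=\tau+\rho\big(\cos(\kappa\varphi)\,e_{i'}+\sin(\kappa\varphi)\,e_i\big),\qquad\kappa=\frac{8\Lambda}{R\Delta}.$$

The last term of (2) gives $\kappa\le1/8$. By (7),

$$\partial_\varphi L=-\rho\kappa\big(\cos(\kappa\varphi)\,\epsilon_i-\sin(\kappa\varphi)\,\epsilon_{i'}\big),$$

so $|\partial_\varphi L|\le32\Lambda$. Declare the answer $a$ bad if $a\epsilon_i\le-\Delta/2$. In that case $a\,\partial_\varphi L\ge\rho\kappa\Delta/4\ge\Lambda$, which is (P3).

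The move adds $a\Delta e_i/4$ to $\tau$. After a good answer, this leaves $|\epsilon_i|\le3\Delta/4$. Since $e_i\perp v$, the move costs at most $\Delta^2$.

In each round we treat $i=2,\dots,n$ with $v=e_1$, turn to $e_2$, treat $i=1$, and turn back. These turns involve only $\epsilon_1$ and $\epsilon_2$, so each costs at most $5R\Delta$. Throughout, $|\tau|\le\frac14\sum_l(3/4)^l=1$. At the end $|y_i-\tau(x_i)|<\delta/2$, so rounding recovers the labels.

**Totals.** There are $J_0+O(n(d+\log n)+n\log(2/\delta))$ steps. Their total cost is at most

$$CRE+\sum_\Delta(10R\Delta+n\Delta^2)\le CR^2/b.\qquad∎$$

### B.2 Proof of Lemma 3.3

**Entrance.** With probability at least $1-\beta$, we have $|\alpha|>\beta$ at time $0$. If not, set $t_0=0$ and count the run as a failure. By symmetry, assume $\alpha>\beta$, and let $t_0$ be the first time that $c=2$.

Until $t_0$ we have $\mathcal A\theta=g+m(c)v_0$, with $m'<0$ and $\partial_\rho L\ge\rho-E>0$. So the drift of $\alpha$ is at most $-\alpha$, and $\alpha$ lies below the Ornstein–Uhlenbeck (OU) process with the same start and noise. A stationary OU process avoids zero on $[0,t]$ with probability at most $2e^{-t}$. Hence $t_0>3\log N$ is negligible.

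Until $t_0$, the weights $(\omega,\xi)$ follow a stationary OU process independent of $(u,\alpha)$. At $t_0$ they are therefore standard Gaussian and independent of $t_0$. Let $\varsigma=\operatorname{sign}\xi(t_0)$. Outside a negligible event, $10\eta\le|\xi_i(t_0)|\le N-1$ and $|\omega_j(t_0)|\le\sqrt\nu/(4\ell)$ for all $i,j$.

**Equations.** Restart time at $t_0$ and measure it in units of $\ell^2$. Then

$$dc=(-\partial_cL+\ell\alpha)\,dt+\sqrt2\,dB,\qquad dz_j=\nu(-\partial_{z_j}L+\iota_j)\,dt+\sqrt{2\nu}\,dB^j,$$

where $\iota_j=-\ell^2z_j/\nu$ and $0\le\ell\alpha\le1$.

Apply Lemma A.1, with $\kappa=1/8$ and $h=\Lambda/10$, to the clock on $[0,c_*]$ and to each register in its own time $\nu t$. For large $C_0$, the union of the failure events is negligible.

Call a state *regular* if:

- the registers with $c_j\ge7$ are within $1/2$ of well centres and spell a good word;
- $\varsigma_i\xi_i\ge8\eta$ and $|\iota_j|\le1$ for all $i,j$.

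Near a regular state, $\Gamma=1$ and (P1)–(P3) apply. We stop the process when it ceases to be regular, when $c=c_*+2$, or at time $c_*$. All estimates below are made before this stop.

**The clock.** During a move, (P1) and (P2) give

$$\partial_cL=\zeta'(c_j-9)\Big(\partial_qL-\frac{4V_j}R\,\partial_\rho L\Big)-k\,\partial_\rho L\le-500\Lambda .$$

Elsewhere on $c\ge1$, the probe contributes at most $440\Lambda$ in absolute value, and $\partial_c\rho\in[-k,-k+8\Lambda/R]$. There the drift of $c$ lies in $[2\Lambda,C\Lambda]$.

By (6), it follows that $c(t)-c(t')\ge\Lambda(t-t')-1/8$ for $t\ge t'$. Also by (6), the first passages from $c_j=2$ to $3$ and from $c_j=6$ to $7$ each last at least $t_w=1/(C\Lambda)$. During the first, $(G_j,\lambda_j)=(1,0)$. During the second, $(G_j,\lambda_j)=(0,1)$.

**A register settles.** By (P3), at most one answer at step $j$ is bad. Suppose first that $-a$ is bad, and put $\vartheta=z_j-a\pi/2$. Then

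$$-\partial_{z_j}L=-\sin\vartheta\,\big(G_jh_t+\lambda_jh'_t\cos\vartheta\big),\qquad h_t\ge\Lambda,\quad h'_t=\frac{8\Lambda}R\,\partial_\rho L\ge2\Lambda.\tag{8}$$

During the first passage, $1-\cos\vartheta$ has drift

$$\nu\big(-h_t\sin^2\vartheta+\iota_j\sin\vartheta+\cos\vartheta\big).$$

This is at most $-\nu/2$ whenever $\operatorname{dist}(\vartheta,2\pi\mathbb Z)\ge1/8$. Indeed, in that case either $|\sin\vartheta|\ge\sin\frac18$ or $\cos\vartheta\le-\cos\frac18$.

By optional stopping and Markov's inequality, the probability that this situation lasts for a time $t_w$ is at most $4/(\nu t_w)$. Otherwise the register comes within $1/8$ of the centre of a well with letter $a$.

If both answers are good, we use the second passage and $\vartheta=z_j-\pi/2$. Now $\sin^2\vartheta$ has drift

$$\nu\big(-\tfrac12h'_t\sin^22\vartheta+\iota_j\sin2\vartheta+2\cos2\vartheta\big).$$

This is at most $-\nu/2$ whenever $\operatorname{dist}(\vartheta,\pi\mathbb Z)\ge1/8$. By the same argument, the register comes within $1/8$ of some well centre. Summed over $j$, the failure probability is at most $CJ\Lambda/\nu$, which is negligible.

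**A register stays.** Let $\vartheta$ be the displacement from the centre just reached. In the first case, the clock stays above $c_j=1$ from then on, so $G_j+\lambda_j\ge1$. In the second case it stays above $c_j=5$, so (8) holds with $(G_j,\lambda_j)=(0,1)$.

In both cases, the inward drift on $1/8\le|\vartheta|\le3/8$ is at least $\nu(\Lambda\sin\frac18-1)\ge\nu\Lambda/10$. By Lemma A.1, $|\vartheta|$ stays at most $1/4$.

**Regularity persists.** We have $|\partial_{z_j}L|\le C\Lambda$ and $\Lambda\le c_*$. So $\iota_j$ changes by at most $C\Lambda\ell^2c_*\le1/4$, and $|\iota_j|\le1/2$ throughout.

Each $\xi_i$ follows an OU process for an unscaled time of at most $\ell^2c_*\le N^{-12}$. Outside a negligible event, none of them moves by more than $\eta$.

Finally, each register is held within $1/4$ of a good centre before $c_j$ reaches $7$. All conditions for regularity thus hold with slack. The stop therefore occurs at $c=c_*+2$, before time $c_*/2$, and (a)–(c) follow. ∎

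### B.3 Convergence in Theorem 2.2

Take $b=s^{8/15}$, so that $\beta=b^{-7/8}$ and (2) holds. Take $\ell=\beta/(4(c_*+4))$. By (3), $k\le k_0$.

In this subsection, $\tilde O$ and $\tilde\Omega$ hide powers of $N\Lambda$. Thus $J=\tilde O(1)$ and $b\le R=\tilde O(b)$. Since $s\ge N^{C_*}$, each quantity below of the form $\tilde O(b^{-a})$ with $a>0$ is at most $N^{-2}$.

**The ending.** Let $u^*=S(\mathcal D,\varsigma)$, computed from the word and the seed. Let $\phi$ be smooth and nondecreasing, with $\phi(a)=a$ for $a\le1/2$ and $\phi(a)=1$ for $a\ge2$. Put $\gamma=10^{-7}R$. We append four steps:

1. raise $q$ from $0$ to $1$ in $\tau+\big(\rho+q\gamma\,\phi(|u-u^*|^2/N^6)\big)e_1$;
2. lower $q$ back to $0$;
3. turn $e_1$ to $v_0$;
4. shift $\tau$ to $g(\cdot;u)$.

The first costs at most $4R\gamma$ and the second nothing, so (3) holds. The final pose is $g+\rho v_0$ for every word.

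Write $x=c-c_*$. On $x\ge0$, replace $\Gamma$ and $\rho$ by

$$\Gamma+\zeta(x)(1-\Gamma)\qquad\text{and}\qquad(1-\zeta(x-2))\rho+\zeta(x-2)(R-k_0c).$$

This does not alter the passage described in Lemma 3.3. Since $(R-k_0c)v_0=s\alpha$, the model equals (1) for $x\ge3$.

**Exit.** On $2\le x\le4$ we have $3R/4\le R-k_0c\le0.8R\le m$. Hence the modified $\rho$ has $c$-derivative at most $-k$ on $1\le x\le4$. There the clock has drift at least $2\Lambda$, whatever the registers do.

Put $t_2=t_0+\ell^2c_*$. By Lemma A.1, outside a negligible event, the clock reaches $x=4$, that is $\alpha=3\beta/4$, before $t_2$.

Apply Lemma A.1 again, at both boundaries $\alpha=\pm3\beta/4$. Outside a negligible event, the process then stays where the two models coincide until time $2\Lambda$. From $t_2$ on, we may therefore replace it by the dynamics of (1), with $(\omega,\xi)$ following an independent OU process.

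**A bound on $u$ at the entrance.** Let $\Phi'=1/|m'|$ on $c\le2$. This derivative is bounded, and $\Phi$ is convex because $k\le k_0$. By Itô's formula, $\Phi(c)$ has drift at least $\partial_\rho L$ in the rescaled time. In unscaled time this gives

$$\mathbb E\int_0^{t_0}\partial_\rho L\,dt\le\ell^2\Big(\frac2k+\frac{\mathbb E|\alpha(0)|}{\ell k_0}\Big)=\tilde O(b^{-3/4}).$$

Before $t_0$ we have $\|f-y\|\le2\,\partial_\rho L$, so $|\nabla_uL|\le\tilde O(1)\,\partial_\rho L$. By Markov's inequality, outside a negligible event, $u$ stays within distance $1$ of a stationary OU process until $t_0$. In particular, we may assume $|u(t_0)|\le N^2$.

**Steering.** The interval $[t_0,t_2]$ has length $\tilde O(b^{-7/4})$. On it, write

$$du=-\nabla_uL\,dt+dW,\qquad dW=-u\,dt+\sqrt2\,dB.$$

Outside a negligible event, $W$ has oscillation $\tilde O(b^{-7/8})$ as long as $|u|\le N^3$. When the term containing $\phi$ is off, $|\nabla_uL|=\tilde O(b)$. The total displacement caused by this force is $\tilde O(b^{-3/4})$.

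During the first three appended steps, $Y=u-u^*$ satisfies $dY=-\kappa_tY\,dt+dW$ with a scalar $\kappa_t\ge0$. Variation of constants and integration by parts give, pathwise,

$$|Y_t|\le e^{-\int\kappa}\,|Y_{\rm start}|+\operatorname{osc}W .$$

In particular, $|Y|^2\le N^6/2$ and $|u|\le N^3$ throughout.

During the passage in Lemma 3.3(c) for the second appended step, we have $q=1$ and $\kappa_t\ge\gamma R/(2N^6)$. So $\int\kappa=\tilde\Omega(b^2\ell^2)=\tilde\Omega(b^{1/4})$. Altogether,

$$|u(t_2)-u^*|=\tilde O(b^{-3/4}).$$

**Smoothing.** Couple the seed with an exact posterior draw $(u',\alpha')$ of (1), attaining $e_S(\mathcal D)$. Do this conditionally independently of the process, given the seed. Then $(u',\alpha')$ is independent of $t_2$.

Given $u'$, the intercept $s\alpha'$ is Gaussian, with mean in $[-2,2]$ and variance at most $1$. So $|\alpha'|>\beta$ is negligible. Outside an event of probability $e_S(\mathcal D)+O(N^{-2})$, the pair $(u,\alpha)(t_2)$ therefore lies within $a=\tilde O(b^{-3/4})$ of $(u',\alpha')$.

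On the $a$-neighborhood of $\Omega=\{|\alpha|\le\beta\}$, the residuals of (1) are at most $2+s(\beta+a)=\tilde O(b^{9/8})$. The only part of the Hessian of the potential that can be negative is $\langle f-y,\nabla_u^2g\rangle$. So Lemma A.2 applies with $K=\tilde O(b^{9/8})$ and $t=1/K$. Its first term is

$$2a\sqrt K=\tilde O(b^{-3/16}),$$

and its second is negligible by Lemma A.1.

At $t_2$, the weights $(\omega,\xi)$ have size at most $(Ns)^C$. After a further time $\Lambda$, their OU law is within $N^{-2}$ of $\mathcal N(0,I)$.

Let $P_t$ be the transition kernel for (1). On the event above, the conditional law at time $2\Lambda$ is within $O(N^{-2})$ of

$$P_{2\Lambda-t_2}\big((u',\alpha'),\cdot\big)\otimes\mathcal N(0,I).$$

Since $(u',\alpha')$ is stationary and independent of $t_2$, the average of this law is the posterior of (1) times $\mathcal N(0,I)$. By Appendix B.5, that measure is within $N^{-2}$ of $\pi_{\theta|\mathcal D}$.

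This proves the bound at $t=2\Lambda$. It persists for all later times, because TV distance to a stationary law cannot increase. ∎

### B.4 Convergence in Theorem 2.3

Here $\beta=\varepsilon/2$. Take $\ell=\beta N^{-6}/(c_*+N^3+9)$.

**The ending.** Let $f^*=S(\mathcal D,\varsigma)$. We append a shift from $\tau$ to $f^*$. We then append a turn from $e_1$ to $v\in\{\pm e_1\}$, chosen so that $\kappa_0:=\langle v,f^*-y\rangle\ge0$. Then (3) holds, and the final pose satisfies

$$L(f^*+\rho v)=L(f^*)+\chi(\rho),\qquad\chi(\rho)=\kappa_0\rho+\rho^2/2 .$$

We use three nonnegative $C^2$ functions:

- $W_1$ is $\pi$-periodic, with $W_1(\pi/2+\vartheta)=(|\vartheta|-\frac12)_+^3$ for $|\vartheta|\le1$;
- $W_2$ is even, with $W_2(a)=(5-|a|)_+^3$ for $|a|\ge1$;
- $m_*(x)=\frac R{16}\big[(6-x)_+^3+(x-6-N^3)_+^3\big]$.

Put $x=c-c_*$ and $H=(NR)^9$. On $x\ge0$, replace (4) by

$$\begin{aligned}\rho={}&(1-\zeta(x-4))\,m(c)+\zeta(x-4)\,m_*(x)+(1-\zeta(x-2))\frac{4\Lambda}R\sum_j\cos^2z_j\\&+\zeta(x)\,H\Big(\sum_jW_1(z_j)+\sum_iW_2(\xi_i/\eta)\Big).\end{aligned}$$

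On $N^3+8\le x\le N^3+9$, use $\zeta$ to interpolate from this model to (1). Beyond that interval, use (1).

By Lemma 3.3(b), the *walls* $W_1$ and $W_2$ vanish along the process until $x=2$. So the passage described in that lemma is unaltered.

**Trapping.** Let $\vartheta_j$ be the displacement of $z_j$ from the centre of its current well. Suppose $|\vartheta_j|<3/4$ and $\varsigma_i\xi_i>2\eta$ for all $j,i$. Then $\Gamma=1$. Also, $\partial_\rho L\ge\rho$, which is at least as large as each term in the formula for $\rho$.

For $1\le x\le5.5$, we have $\rho\ge R/128$ and $\partial_c\rho\le-k$. So the clock has drift at least $2\Lambda$. By (6), it reaches $x=5.5$ without returning to $x=1$.

For $1\le x\le N^3+7$, each of the following strips has a restoring drift of at least $h=10^{-5}R^2$. Each drift is measured in the time scale in which that coordinate has noise $\sqrt2\,dB$.

- On $5/8\le|\vartheta_j|\le3/4$, the drift is at least $H^2W_1|W_1'|-2$.
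- On $2\le\varsigma_i\xi_i/\eta\le4$, it is at least $H^2W_2|W_2'|-1$.
- On $5\le x\le5.5$ and on $N^3+6.5\le x\le N^3+7$, it is at least $m_*|m_*'|-1$.

Apply Lemma A.1 with this $h$ and $\kappa=1/16$. By (3), $R^2\ge8\cdot10^6\,n\Lambda$. So the failure probability is negligible even over a horizon $(Ns)^{n+C}$.

Hence, outside an event of probability $\beta+O(N^{-2})$, the process enters the cell

$$\Omega=\{5<x<N^3+7,\ \ |\vartheta_j|<3/4,\ \ \varsigma_i\xi_i>2\eta\ \text{ for all }j,i\}$$

before time $\Lambda/2$. It stays there until time $2\Lambda+(Ns)^n$.

**Inside the cell.** On $\Omega$, the output is $f^*+\tilde\rho v$, where

$$\tilde\rho=m_*(x)+H\sum_j(|\vartheta_j|-\tfrac12)_+^3+H\sum_i(5-\varsigma_i\xi_i/\eta)_+^3 .$$

This does not involve $u$. The formula defines a nonnegative convex function of $(\alpha,\omega,\xi)$ on the whole space. Hence

$$\tilde U=\tfrac12|(\alpha,\omega,\xi)|^2+\chi(\tilde\rho)$$

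is $1$-strongly convex. Until it leaves $\Omega$, our process coincides with the Langevin diffusion for $\tilde U$.

Let $\tilde\mu\propto e^{-\tilde U}$. The entrance point and the first moment of $\tilde\mu$ have size at most $(Ns)^C$. Synchronous coupling contracts distances by $e^{-t}$. Combining this with Lemma A.2 for $K=0$, the diffusion for $\tilde U$ is within $N^{-2}$ of $\tilde\mu$ in TV at every time at least $\Lambda$ after the entrance.

It remains to show that $\tilde\rho=0$ with high $\tilde\mu$-probability. Condition on all coordinates but one. For $a,a'\ge0$, we have $\chi(a+a')-\chi(a)\ge a'^2/2$. So, relative to its flat part, the conditional density is damped by at least $e^{-a'^2/2}$, where $a'$ is that coordinate's term in $\tilde\rho$.

For a register, the Gaussian factor is at most $e^{2|\vartheta_j|}$ times its value at the centre, and is comparable to that value on the flat part. Thus

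$$\tilde\mu(|\vartheta_j|>\tfrac12)\le C\int_0^\infty e^{2a-H^2a^6/2}\,da\le CH^{-1/3}.$$

The same argument gives $\tilde\mu(\varsigma_i\xi_i<5\eta)\le CH^{-1/3}$ and $\tilde\mu(m_*>0)\le CN^{-3}$. By a union bound, $\tilde\rho>0$ is negligible.

Therefore $\mathbb P(\mathcal A\theta_t\ne S(\mathcal D,\varsigma))\le\beta+O(N^{-2})\le\varepsilon$ at each time in the stated range. ∎

### B.5 Faithfulness and Size

**Faithfulness.** In both constructions, $\mathcal A$ differs from (1) only on a slab contained in $\{\beta/2\le|\alpha|\le\beta\}$. Its prior mass is at most $N^{-6}$.

At each point of the slab, either $|\mathcal A\theta|\ge b/4$ on all of $\mathcal X$, or all $J_0$ password letters are $+1$. The first alternative holds during the password steps. After those steps, a wrong password letter forces $\Gamma=0$ in (5). Up to sign, the output is then $b$, or, in the endings, a convex combination of functions that are at least $b/4$.

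In the first case $L\ge R^2/128\ge J_0$. The second case has prior probability $2^{-J_0}$. For both models and every dataset, it follows that

$$\int_{\rm slab}e^{-L}\,d\pi_\theta\le2^{1-J_0}\le2e^{-5n/\sigma^2-\Lambda}.$$

On $\{|s\alpha|\le1\}$, all residuals are at most $3$. So the normalizing constant of either posterior is at least $e^{-5n/\sigma^2}/(2s)$. The slab thus has posterior mass at most $4se^{-\Lambda}\le N^{-2}$ under either model.

**Smoothness.** On bad words we use the same formulas, and let $S$ return $0$ if the word does not encode a dataset. On the slab, all poses, probes and moves are then bounded by $(Ns)^C$, together with two derivatives. So are $J$, $H$, $1/\ell$, $\nu$ and $1/\eta$.

The function $F$ uses $w_j$ only when $c_j>9$, and the seed only when $c>12$. In those regions, $\Gamma$ vanishes near every discontinuity of $F$. (In Appendix B.3, $\Gamma$ is switched off only where $F$ uses neither.) Hence $\mathcal A$ is $C^2$ with the required bounds.

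**Size.** The coefficients of each probe and move are computed from the evaluation point, the word and the seed by a polynomial-size Boolean circuit that contains $S$. Boolean gates are polynomials on bits. Each sign can be replaced by a smooth step that agrees with it wherever the bit is used and $\Gamma\ne0$.

Successive formulas for $F$ agree on the intervals $8\le c_j\le9$ and $11\le c_j\le12$. They can therefore be joined by a partition of unity in $c$. The result is a network of size $(Ns)^C$. ∎

### B.6 Proofs of Corollary 2.4 and Theorem 2.5

*Proof of Corollary 2.4.* Let $U=|\theta|^2/2+L$, and let $P$ denote quantities bounded by $(Ns)^C$. We have

$$|\nabla L|+\|\nabla^2L\|\le P(1+|\alpha|),\qquad\alpha\,\partial_\alpha L\ge-P.$$

By Itô's formula, the fourth moments of $\alpha$, and then of the other weights, are at most $P$ uniformly in time.

We compare the diffusion with the Euler scheme of step $h$ by Girsanov's theorem, as in Dalalyan (2017). The relative entropy on $[0,2\Lambda]$ is at most

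$$\frac14\,\mathbb E\int_0^{2\Lambda}\big|\nabla U(\theta_t)-\nabla U(\theta_{h\lfloor t/h\rfloor})\big|^2\,dt\le Ph.$$

Choose $h$ of order $1/(PN^2)$ and dividing $2\Lambda$, and apply Pinsker's inequality. ∎

*Proof of Theorem 2.5.* Let $I$ be the set of weights whose output is a constant in $[-2s,2s]$. Its prior probability is at least $0.95-1/5=3/4$.

Consider the datasets with labels in $(0,\sigma]$. There are at least $(2^d/n)^n\lfloor\sigma/\delta\rfloor^n$ of them, and their outputs $S(\mathcal D)$ are distinct. For each of them,

$$L\le\bar L:=\tfrac n2(2s/\sigma+1)^2\quad\text{on }I.$$

Thus the restriction of $\pi_\theta$ to $I$ is dominated by $e^{\bar L-L}\pi_\theta$. This measure is invariant under (WLD), so the domination persists at all times. Hence

$$\tfrac14\le\mathbb P\big(\theta_0\in I,\ \mathcal A\theta_t=S(\mathcal D)\big)\le e^{\bar L}\,\pi_\theta\big(\mathcal A\theta=S(\mathcal D)\big).$$

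Summing over the datasets gives $(2^d/n)^n\lfloor\sigma/\delta\rfloor^n\le4e^{\bar L}$. Taking logarithms and using $n\ge2$ proves the claim. ∎
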